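# Sampling with fewer than $D$ colours on large-degree graphs whose neighbourhoods have intermediate density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proper $k$-colourings of an $n$-vertex graph of maximum degree $D$ can be sampled in polynomial time when $k\ge D+2$, while for fixed $3\le k<D$ the problem is NP-hard. We show that a constant fraction of the colours can be saved if $D\ge C\log n$ and every neighbourhood of nearly maximum size has edge density bounded away from both 0 and 1. For such graphs and $k\ge(1-\eta)D$, colourings can be sampled in polynomial time with total variation error $e^{-\Omega(D)}$, and approximately counted. The constants depend only on the density bounds.

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices and maximum degree at most $D$. We wish to generate a nearly uniform proper $k$-colouring of $G$ in polynomial time. Jerrum [8] showed that the Glauber dynamics does this when $k>2D$, and Vigoda [13] lowered the bound to $11D/6$.

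Dyer, Greenhill and Molloy [3] proved that the mixing time remains $O(n\log n)$ slightly below $2D$. They found two ways of gaining on Jerrum's argument. If the neighbourhood of a vertex has many non-edges, then colours are repeated there. If it has many edges, then two adjacent disagreements threaten many of the same vertices. Every large neighbourhood offers at least one of these gains.

The barrier has since moved from $2D$ to $D$. Following work of Yang [14], Boban et al. [1] proved optimal mixing for $k\ge(1+\delta)D$ and large $D$. Mizgerd [9] and, independently, Shao and Shi (see [9]) proved rapid mixing for $k\ge D+2$. This barrier is a real one. For fixed even $k\ge4$ and $D>k$, approximate counting is NP-hard on triangle-free graphs [4], and this has been extended to all $3\le k<D$ (see [1, Section 1]). Samplers with $k<D$ are known for some special classes, such as planar graphs [6] and sparse random graphs [5].

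We ask whether the two gains of [3] survive at the new barrier. The hardness results indicate that non-edges alone are not enough. Edges alone are not enough either. If an $m$-vertex graph is joined completely to a clique of size $k-3$, where $k=m^2$, then $k/D\to1$, and the result is $k$-colourable exactly when the original graph is 3-colourable. We show that the two gains together do cross the barrier.

Let $d(v)$ be the degree of $v$, and let $e(v)$ and $\bar e(v)$ be the numbers of edges and non-edges among its neighbours. Say that $G$ is *$(D,\tau)$-mixed* if its maximum degree is at most $D$ and

$$\min\{e(v),\bar e(v)\}+(D-d(v))D\ \ge\ \tau D^2\qquad\text{for all }v\in V. \tag{1}$$

Thus nothing is required of vertices of degree at most $(1-\tau)D$. The property passes to induced subgraphs.

**Theorem 1** *For every $\tau\in(0,1)$ there are positive constants $\eta,\alpha,C$ with the following property. Let $G$ be a $(D,\tau)$-mixed graph on $n\ge2$ vertices, where $D\ge C\log n$, and let $k\ge(1-\eta)D$.*

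*(a) The uniform distribution on proper $k$-colourings of $G$ can be sampled with total variation error at most $e^{-\alpha D}$, in time polynomial in $n$ and $k$.*

*(b) For $e^{-\alpha D}\le\varepsilon<1$, the number of proper $k$-colourings can be estimated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in $n$, $k$ and $1/\varepsilon$.*

The sampler repeatedly freezes a small random set of vertices and runs the Glauber dynamics on the others. Non-edges ensure that the frozen vertices repeat enough colours for [1] to apply. Edges ensure that the frozen vertices reveal little about the rest of the colouring.

We make no claim about the unmodified Glauber dynamics, and our proof gives no explicit value of $\eta$. The case of fixed $D$ remains open. The triangle-free hardness results concern fixed $D$, so they do not formally show that edges are necessary in our range of degrees.

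Section 2 states what we need from [1]. In Section 3 we show that colours are repeated even when $k<D$, and state our main estimate, which concerns a single colour class. That estimate is proved in Section 4, and Theorem 1 is deduced in Section 5.

## 2 Notation, and colourings with slack

We write $N(v)$ for the neighbourhood of $v$, and $N[Z]$ for a set $Z$ together with all its neighbours. For sets of vertices, $H(X,Y)=|X\triangle Y|$ is the Hamming distance. We abbreviate $I\cup\{v\}$ to $I+v$ and $I\setminus\{v\}$ to $I-v$.

Given lists $L(v)\subseteq[k]$, an *$L$-colouring* is a proper colouring $X$ with $X(v)\in L(v)$ for all $v$. The set of colours available at $v$ is $\mathrm{Av}(v)=L(v)\setminus X(N(v))$.

Given activities $\lambda_v>0$ and a set $W\subseteq V$, the *hard-core measure* $\nu_W$ gives each independent set $I\subseteq W$ probability proportional to $\prod_{v\in I}\lambda_v$.

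**Theorem 2** (Boban et al. [1]) *For every $\rho>0$ there are $k_0,C_0$ such that the following hold. Let $k\ge k_0$, let $|L(v)|\ge d(v)+\rho k$ for all $v$, and let $X$ be a uniformly random $L$-colouring.*

*(a) The heat-bath Glauber dynamics is within distance $\varepsilon$ of uniform after $C_0n\log(2n/\varepsilon)$ steps.*

*(b) $\mathrm{Var}\,|\mathrm{Av}(v)|\le C_0k$ for all $v$.*

*(c) Suppose that $G$ has no isolated vertices, and put $\lambda_v=1/(\mathbf E|\mathrm{Av}(v)|-1)$. For each colour $c$ there is a random variable $\mathcal O_c$, conditional on which $X^{-1}(c)$ is the disjoint union of a fixed set and a sample from some $\nu_W$. Moreover, whenever $\mathbf E f_v(X(v))=0$ for all $v$,*

$$\mathrm{Var}\sum_v f_v(X(v))\ \le\ 2\sum_c\mathbf E\,\mathrm{Var}\Big[\sum_{v\in X^{-1}(c)}f_v(c)\ \Big|\ \mathcal O_c\Big].$$

Part (a) is [1, Theorem 1.3], and (b) is [1, Corollary 2.3] combined with [1, Theorem 3.1]. Part (c) combines that theorem with inequalities (6) and (8) of [1], as summarised in [1, Section 3].

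## 3 Preliminary results

Fix $\tau\in(0,1)$, and put $\beta=10^{-5}\tau^2$ and $\Lambda=8/\beta$.

Our first lemma uses only the non-edges in (1). That such graphs can be coloured with fewer than $D$ colours goes back to Molloy and Reed [10]. For $k\ge D+2$, Mizgerd [9, Theorem 4.1] gave a lower bound on the expected number of available colours. We need a tail bound for $k<D$, and obtain it by the counting method of Rosenfeld [12], which Hurley and Pirot [7] applied to random colourings of sparse graphs.

**Lemma 1** *There is $\alpha_1=\alpha_1(\tau)>0$ such that the following holds for large $D$. Let $G$ be $(D,\tau)$-mixed, let $V'\subseteq V$ and $k\le(1+\beta/2)D$, and let $|L(u)|\ge(1-\beta/2)D$ for $u\in V'$. Then $G[V']$ has an $L$-colouring. If $X$ is a uniformly random one, then for every $v\in V$,*

$$\mathrm{Prob}\big[\,|X(N(v)\cap V')|>(1-\beta)D\,\big]\le e^{-\alpha_1D}.$$

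**Proof.** Let $\Omega(V')$ be the set of $L$-colourings of $G[V']$, and put $\ell=\beta D/4$. We show by induction on $|V'|$ that $\Omega(V')\neq\emptyset$ and that the probability is at most $e^{-2\alpha_1D}$ when $v\notin V'$. If this holds for $V'-u$, then at least half of the colourings in $\Omega(V'-u)$ leave at least $\beta D/2$ colours for $u$. So the inductive hypothesis gives

$$|\Omega(V')|\ge\ell^{|T|}\,|\Omega(V'\setminus T)|\qquad\text{for all }T\subseteq V'. \tag{2}$$

In particular $\Omega(V')\ne\emptyset$. Also, the case $v\in V'$ of the lemma reduces to $V'-v$ at the cost of a factor $k/\ell$.

Fix $v\notin V'$. For the rest of the proof all neighbourhoods are taken within $V'$. Write $N=N(v)$ and $Y=|X(N)|$.

Let $j=\lfloor\tau\ell/64\rfloor$, and call a vertex *poor* if it has at most $j$ available colours. Let $|T|=j$. A colouring of $V'\setminus T$ has at most $(2j)^j$ extensions in which all of $T$ is poor, since uncolouring $T$ frees at most $j$ colours at any vertex. By (2), all of $T$ is poor with probability at most $(\tau/32)^j$.

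Give each $y\in V'$ the weight $|N(y)\cap N|/D\le1$. These weights sum to at most $D$. Let $\mathcal B$ be the event that the poor vertices have total weight at least $\tau D/8$. Consider the sum, over sequences of $j$ distinct poor vertices, of the product of their weights. Its expectation is at most $(\tau D/32)^j$, and on $\mathcal B$ it is at least $(\tau D/8-j)^j\ge(\tau D/16)^j$. Hence $\mathrm{Prob}[\mathcal B]\le2^{-j}$.

Now take any colouring with $Y\ge(1-2\beta)D$. Let $N_1$ be the set of vertices of $N$ whose colour occurs only once on $N$. Then

$$|N_1|\ge(1-4\beta)D,\qquad |N\setminus N_1|\le4\beta D,\qquad k-Y\le 5\beta D/2. \tag{3}$$

By (1), there are at least $\tau D^2$ ordered pairs $(u,w)$ of distinct non-adjacent vertices of $N_1$. We describe two kinds of move, each lowering $Y$ by exactly one.

A move of the first kind recolours some $u\in N_1$ with an available colour used elsewhere on $N$. Suppose that there are fewer than $\tau D^2/4$ such moves. Then $\sum_{u\in N_1}|\mathrm{Av}(u)|\le(\tau/4+3\beta)D^2$. Among the pairs $(u,w)$:

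- at most $\beta D^2$ have $X(w)\notin L(u)$;
- at most $\tau D^2/4$ have $X(w)\in\mathrm{Av}(u)$;
- at most $(\tau/4+4\beta)D^2$ have $X(w)$ occurring more than once on $N(u)$, because at most $D-|L(u)|+|\mathrm{Av}(u)|$ colours do so.

So for at least $\tau D^2/4$ pairs, exactly one neighbour $y$ of $u$ has the colour $X(w)$. Here $y\notin N$, since $w\in N_1$, and different pairs $(u,w)$ give different pairs $(u,y)$. A move of the second kind recolours $y$ and then gives $u$ the colour $X(w)$. Unless $\mathcal B$ holds, there are at least $j\tau D^2/8$ such moves.

To undo a move we must name $u$, its old colour and, for the second kind, $y$. After the move, $u$ has a repeated colour and its old colour is missing from $N$. By (3), a colouring with $Y\ge(1-2\beta)D$ therefore arises from at most $10\beta^2D^2$ moves of the first kind and $10\beta^2D^3$ of the second. Since $j\ge\tau\beta D/300$, for $i\ge(1-2\beta)D+1$ we obtain

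$$\mathrm{Prob}[Y=i]\le2^{-j}+\Big(\frac{40\beta^2}{\tau}+\frac{24000\beta}{\tau^2}\Big)\mathrm{Prob}[Y=i-1]\le2^{-j}+\tfrac12\,\mathrm{Prob}[Y=i-1].$$

Thus $\mathrm{Prob}[Y=i]\le2^{1-j}+2^{2-\beta D}$ for $i>(1-\beta)D$. Summing over $i\le D$ completes the induction. □

We shall study $\nu_W$ by letting it exchange vertices with another colour class. A *$\kappa$-reservoir* for the activities $\lambda$ is a random pair $(M,J)$, where $M\subseteq V$ and $J$ is an independent set, such that for every $v$:

(R1) the outcome $(M,J+v)$ is $\lambda_v$ times as likely as $(M,J)$ whenever $v\notin M\cup N[J]$;

(R2) $\mathrm{Prob}[v\in J]\le(1+\kappa)/D$;

(R3) $\mathrm{Prob}[v\in M]\le\kappa$ and $\mathrm{Prob}[v\in M\cap J]\le\kappa/D$.

The construction below uses Yang's hidden hard-core model [14], with the activities adjusted as in [1].

**Lemma 2** *Let $0<\kappa\le\beta$ and $\rho>0$, and let $D$ be large in terms of $\tau,\kappa,\rho$. Suppose that $G$ is $(D,\tau)$-mixed, that $|k-D|\le\kappa D/10$, and that*

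$$|L(v)|\ge\max\{k-\kappa D/10,\ d(v)+\rho k\}\qquad\text{for all }v.$$

*Then the activities of Theorem 2(c) lie in $[1/(2D),\Lambda/D]$ and have a $\kappa$-reservoir.*

**Proof.** By Lemma 1, $\beta D/4\le\mathbf E|\mathrm{Av}(v)|\le k$, which gives the bounds on $\lambda_v$.

Choose a uniformly random $L$-colouring $X$ and a uniformly random $c\in[k]$, and put $J=X^{-1}(c)$. Then $\mathrm{Prob}[v\in J]=1/k$, giving (R2). Form $X'$ by recolouring each $v\in J$ independently and uniformly from $\mathrm{Av}(v)\setminus\{c\}$. Put $a_v=|L(v)\setminus(X'(N(v))\cup\{c\})|$. For $v\in J$ we have $a_v=|\mathrm{Av}(v)|-1$. Hence, given $c$ and $X'$, the set $J$ has the hard-core distribution with activities $1/a_v$ on $\{v:c\in L(v)\}$.

Place $v$ in $M$ if $c\notin L(v)$. Leave each other vertex out of $M$ independently, with probability $\min\{1,a_v\lambda_v\}$ if $v\in J$ and $\min\{1,1/(a_v\lambda_v)\}$ if $v\notin J$. The ratio of these probabilities is $a_v\lambda_v$, which gives (R1).

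Finally, $\mathrm{Prob}[c\notin L(v)]\le\kappa/5$, and otherwise $v$ joins $M$ with conditional probability at most $|a_v\lambda_v-1|$. The numbers $a_v$ and $|\mathrm{Av}(v)|-1$ differ by at most $|J\cap N(v)|+1$, and are equal when $c=X(v)$. So Theorem 2(b) gives

$$\mathrm{Prob}[v\in M]\le\kappa/5+O(D^{-1/2}),\qquad \mathrm{Prob}[v\in M\cap J]=O(D^{-3/2}).$$

This proves (R3). □

Here is our main estimate. Its constant does not involve the slack $\rho$.

**Lemma 3** *There is $\kappa_0=\kappa_0(\tau)>0$ such that the following holds for $0<\kappa\le\kappa_0$ and $D\ge1/\kappa$. Let $G$ be $(D,\tau)$-mixed, with activities in $[1/(2D),\Lambda/D]$ which have a $\kappa$-reservoir. Then for all $W\subseteq V$ and all real numbers $f_v$,*

$$\mathrm{Var}_{\nu_W}\sum_{v\in I}f_v\ \le\ \frac1\kappa\sum_v\nu_W[v\in I]\,f_v^2.$$

The proof uses a variant of the field-flip dynamics of [1]. Flipping components with probabilities depending on their size is Vigoda's idea [13], and a common size threshold is used in [9].

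Draw $(M,J)$ from the reservoir, and independently a positive integer $s$ with $\mathrm{Prob}[s\ge a]=a^{-1-\kappa}$. For an independent set $I\subseteq W$, a component of $G[I\triangle J]$ is *flipped* if it lies in $W\setminus M$ and has at most $s$ vertices. One step of the chain replaces $I$ by the set $\Phi(I)$ which agrees with $J$ on the flipped components and with $I$ elsewhere.

Let $I$ have distribution $\nu_W$. By (R1), exchanging $I$ and $J$ on a component inside $W\setminus M$ preserves the probability of $(I,M,J)$. So the chain is reversible with respect to $\nu_W$.

The same symmetry bounds the Dirichlet form of $F(I)=\sum_{v\in I}f_v$. The contributions of different components to $F(\Phi(I))-F(I)$ are orthogonal, and a vertex of a component inside $W\setminus M$ is equally likely to lie in $I$ or in $J$. Since $a\,\mathrm{Prob}[s\ge a]\le1$, the Cauchy–Schwarz inequality gives

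$$\tfrac12\,\mathbf E\big(F(\Phi(I))-F(I)\big)^2\le\tfrac12\,\mathbf E\sum_{K\text{ flipped}}|K|\sum_{v\in K}f_v^2\le\sum_v\nu_W[v\in I]\,f_v^2.$$

Lemma 3 therefore follows if no non-constant eigenfunction of the chain has eigenvalue above $1-\kappa$.

We shall need to prescribe the reservoir locally. For an independent set $A\subseteq Z$, let $\mathcal E(A,Z)$ be the event that $M\cap Z=\emptyset$ and $J\cap N[Z]=A$. By (R1), the distribution of $(M,J\setminus A)$ given $\mathcal E(A,Z)$ does not depend on $A$. Moreover

$$\mathrm{Prob}[\mathcal E(A,Z)]\ge(2D)^{-|A|}\,(1-3\kappa|Z|)\,e^{-2\Lambda|Z|},\qquad \mathrm{Prob}[s=a]\ge(a+1)^{-3}. \tag{4}$$

Indeed, (R1) reduces the first bound to the case $A=\emptyset$. By (R3), both $M\cap Z$ and $M\cap J\cap N[Z]$ are empty with probability at least $1-3\kappa|Z|$. Given $M$ and $M\cap J$, the set $J\setminus M$ is hard-core, so it avoids $N[Z]$ with probability at least $\prod_{y\in N[Z]}(1+\lambda_y)^{-1}$.

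## 4 Calculations

A *state* is a pair $(I,v)$ such that $v\notin I$ and $I+v$ is an independent subset of $W$. We couple copies of the chain by using the same $M$, $J$ and $s$.

Let $K_1,\dots,K_m$ be the components of $G[I\triangle J]$ which meet $N(v)$, and let $K=\{v\}\cup K_1\cup\dots\cup K_m$. Put $\psi(B)=|B|^{-\kappa}$ if $B\subseteq W\setminus M$, and $\psi(B)=0$ otherwise. Order the components so that $\psi(K_1)$ is least.

If $K\subseteq W\setminus M$ and $|K|\le s$, then $\Phi(I+v)=\Phi(I)$. (This includes the case $v\in J$, where $K=\{v\}$.) Otherwise the two sets differ exactly at $v$ and on those $K_i$ which are flipped. Averaging over $s$, their expected distance is

$$1+\sum_{i=1}^m\psi(K_i)-\psi(K).$$

If $m\ge1$ and $v\notin M$, then $\psi(K_1)-\psi(K)\le\kappa m$. For either $\psi(K_1)=0$, or $K\subseteq W\setminus M$ and $|K|\le(m+1)|K_1|$. Define the *saving*

$$\Gamma=|J\cap N(v)|-m+\sum_{i=2}^m\big(1-\psi(K_i)\big)\ \ge\ 0.$$

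In all cases the expected distance is at most $(1+\kappa)|J\cap N(v)|+\mathbf 1[v\in M]-\Gamma$. By (R2) and (R3),

$$\mathbf E\,H(\Phi(I+v),\Phi(I))\le d(v)/D+4\kappa-\mathbf E\,\Gamma. \tag{5}$$

Following a path through $X\cap Y$, we see that $\mathbf E\,H(\Phi(X),\Phi(Y))\le(1+4\kappa)H(X,Y)$ for all independent $X,Y\subseteq W$.

Suppose now that Lemma 3 is false. Then there is a sequence of instances with $\kappa\to0$ and $D\to\infty$, each having a non-constant eigenfunction $\varphi$ with eigenvalue above $1-\kappa$. All limits in this section are along this sequence. Estimates involving a fixed integer $r$ or $R$ hold sufficiently far along it.

Scale $\varphi$ so that the maximum of $|\varphi(I+v)-\varphi(I)|$ over all states is 1. Define the *defect*

$$\delta(X,Y)=H(X,Y)-|\varphi(X)-\varphi(Y)|\ \ge\ 0.$$

For a state, write $\delta=\delta(I+v,I)$. Some state has $\delta=0$. The eigenvalue equation and (5) give

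$$1-d(v)/D+\mathbf E\,\Gamma+\mathbf E\,\delta(\Phi(I+v),\Phi(I))\le\delta+5\kappa. \tag{6}$$

Also, by the triangle inequality,

$$\delta(X,X-y)\le\delta(X,Y)\qquad\text{for }y\in X\setminus Y. \tag{7}$$

So a small defect is passed on to the disagreements which a step creates.

Put $b_I(w)=|N(w)\cap I|$ for $w\in W$, and $b_I(w)=\infty$ for $w\notin W$. For an integer $r\ge2$, call $w$ *$r$-heavy* if $b_I(w)\ge r$, and *$r$-light* otherwise. Informally, there are four types of state:

Type (i): $v$ has low degree;

Type (ii): many pairs of heavy neighbours of $v$ are non-adjacent;

Type (iii): many pairs of light neighbours of $v$ are adjacent;

Type (iv): $N(v)$ is nearly the union of a heavy clique and a light independent set.

The first three types force a defect directly. For the fourth we follow the chain for several steps.

### 4.1 Type (i): few neighbours

By (6), every state satisfies

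$$d(v)\ge(1-\delta-5\kappa)D. \tag{8}$$

### 4.2 Type (ii): non-edges between heavy neighbours

For distinct non-adjacent $w,w'\in N(v)$, consider the event $\mathcal E(\{w,w'\},\{v,w,w'\})$. These events are disjoint, and by (4) each has probability $\Omega(D^{-2})$.

If $w$ and $w'$ have a common neighbour in $I$, then $\Gamma\ge1$ on this event. If both are $r$-heavy, then either $m=1$ or $\psi(K_2)\le r^{-\kappa}$, so $\Gamma\ge1-r^{-\kappa}\ge\frac12\kappa\log r$. By (6), there is a constant $C_1=C_1(\tau)$ such that

$$\#\{\text{non-edges in }N(v)\text{ whose ends have a common neighbour in }I\}\le C_1(\delta+\kappa)D^2, \tag{9}$$

$$\#\{\text{non-edges in }N(v)\text{ with both ends }r\text{-heavy}\}\le C_1\,\frac{\delta+\kappa}{\kappa\log r}\,D^2. \tag{10}$$

### 4.3 Type (iii): edges between light neighbours

Here we adapt the two-step argument of [3, Section 4.4]. Let $(X_t,Y_t)$ be the coupled chains started from $(I+v,I)$, and put $I_1=X_1\cap Y_1$. Let $w,u\in N(v)$ be adjacent and $r$-light, and consider the following two steps.

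In the first, $\mathcal E(\{w\},\{v,w,u\}\cup(N(w)\cap I))$ occurs and $s=1+b_I(w)$. The star centred at $w$ is flipped in $I$, while in $I+v$ the component of $w$ is too large. So $v\in X_1\setminus Y_1$ and $w\in Y_1\setminus X_1$. Also $b_{I_1}(u)\le b_I(u)$.

In the second, $\mathcal E(\{u\},\{v,u\}\cup(N(u)\cap I_1))$ occurs and $s=1+b_{I_1}(u)$. Then $u\in\Phi(I_1)$. In $X_1$ and $Y_1$ the component of $u$ also contains $v$ or $w$ respectively, and is too large. So $u\notin X_2\cup Y_2$, and

$$H(X_2,Y_2)\le H(X_2,\Phi(I_1))+H(\Phi(I_1),Y_2)-2.$$

These two-step events are disjoint for different pairs $(w,u)$, and each has probability $\Omega_r(D^{-2})$. If their union has probability $q$, then

$$(1-\kappa)^2(1-\delta)\le\mathbf E\,H(X_2,Y_2)\le(1+4\kappa)^2-2q.$$

Hence there is $C_2=C_2(\tau,r)$ such that

$$\#\{\text{edges in }N(v)\text{ with both ends }r\text{-light}\}\le C_2(\delta+\kappa)D^2. \tag{11}$$

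### 4.4 Type (iv): a heavy clique and a light independent set

Our plan is to connect two light neighbours of $v$ to heavy vertices further away. They will then behave like the pair in Section 4.2.

We write $O_p(1)$ for a sequence of random variables which is bounded in probability, and $o_p(1)$ for one which tends to 0 in probability. "Whp" means with probability tending to 1. A random state, one for each instance, is *tight* if $\delta=O_p(\kappa)$. A tight state exists, since we may take $\delta=0$.

For every vertex $y$, fix a partition $N(y)=Q(y)\cup S(y)$ which minimises the number of non-edges in $Q(y)$ plus the number of edges in $S(y)$. This partition depends only on the graph.

**Lemma 4** *Let $(I,v)$ be tight.*

*(a) The set $Q(v)$ spans $o_p(D^2)$ non-edges, $S(v)$ spans $o_p(D^2)$ edges, and whp both have size at least $\tau D/2$.*

*(b) If $w$ is uniform in $S(v)$, then $b_I(w)=O_p(1)$. If $z$ is uniform in $Q(v)$, then $b_I(z)\to\infty$ in probability.*

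*(c) $\max_{y\in I}|N(y)\cap S(v)|=o_p(D)$.*

**Proof.** By (10) and (11), the partition of $N(v)$ into $r$-heavy and $r$-light vertices has at most $O_p(D^2)/\log r+o_p(D^2)$ offending pairs, where the $O_p$ term does not depend on $r$. Since $r$ is arbitrary, the best partition has $o_p(D^2)$. Consequently $e(v)\le|Q(v)|D+o_p(D^2)$ and $\bar e(v)\le|S(v)|D+o_p(D^2)$. With (1) and (8), this proves (a).

A set which spans few edges and few non-edges is small. So the $r$-heavy part of $S(v)$ has size $O_p(D)/\sqrt{\log r}+o_p(D)$ by (10), and the $r$-light part of $Q(v)$ has size $o_p(D)$ by (11). This proves (b), and (9) gives (c) in the same way. □

We next *steer* the chain from $X_0=I+v$, where $(I,v)$ is tight. First make a sequence of random *choices* of vertices. Each choice is uniform in $S(y)$ or in $Q(y)$, where its *parent* $y$ is $v$ or an earlier choice. Then run $t\le3$ steps $X_i=\Phi_i(X_{i-1})$. In step $i$ we prescribe the threshold $s_i$ and condition the reservoir $(M_i,J_i)$ on an event $\mathcal E(A_i,Z_i)$. These prescriptions may depend on the state, the earlier steps and the first $O_p(1)$ choices.

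We require that $s_i$ and $|Z_i|$ are $O_p(1)$, and that whp:

- the choices consulted are made from sets of size at least $\tau D/2$;
- $A_i$ is an independent set of choices whose parents lie in $Z_i$, and no choice is used in two of the sets $A_i$;
- $v\in X_i\setminus J_i$ for $1\le i<t$.

**Lemma 5** *Under these conditions, the saving in step $t$ from the state $(X_{t-1}-v,v)$ is $O_p(\kappa)$, and so is $\delta(\Phi_t(X_{t-1}),\Phi_t(X_{t-1}-v))$.*

**Proof.** Let $\Xi$ be the sum of these two quantities if $v\in X_i\setminus J_i$ for $1\le i<t$, and let $\Xi=0$ otherwise. For unsteered steps, (6) and (7) give $\mathbf E[\Xi\mid I,v]\le\delta+15\kappa$.

Fix $R$. Let $\mathcal R$ be the event that the listed conditions hold, that $\delta\le R\kappa$, that $s_i,|Z_i|\le R$ for all $i$, and that only the first $R$ choices are consulted. Given the state and the choices, (4) shows that on $\mathcal R$ the steered steps have density $O_R(D^{|A_1|+\dots+|A_t|})$ with respect to unsteered steps.

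Now fix the outcome of the steps and sum over the choices. There are at most $4^R$ ways to say which choices are used in which sets $A_i$. A choice with parent $y$ which is used in $A_i$ must lie in $J_i\cap N(y)$, and on $\mathcal R$ this set has at most $R$ elements. Given the earlier choices, this has probability at most $2R/(\tau D)$. These factors cancel the power of $D$.

So on $\mathcal R$ the steered steps have density $O_R(1)$ given the state, and $\mathbf E[\Xi\,\mathbf 1_{\mathcal R}]=O_R(\kappa)$. Finally, $\liminf\mathrm{Prob}[\mathcal R]\to1$ as $R\to\infty$. □

To keep $v$ in place during a step with threshold $s$, we include in $A$ a set $T$ of $s$ *helpers*. These are fresh uniform choices from $S(v)$. By Lemma 4(a), whp they are distinct and pairwise non-adjacent. The component of $v$ then has more than $s$ vertices and is not flipped.

**Lemma 6** *Let $(I,v)$ be tight, let $w$ be uniform in $S(v)$, and let $u$ be uniform in $S(w)$.*

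*(a) There is a tight state whose vertex is $w$.*

*(b) If a random vertex $y$ is independent of $(w,u)$ given $v$, then whp $u\notin N[y]$, and $|N(u)\cap N(y)|=o_p(D)$.*

**Proof.** Let $w'$ be a second uniform choice from $S(v)$. Let $B_1$ consist of $w$, $w'$ and their neighbours in $I$. By Lemma 4(b), $s_1=|B_1|$ is $O_p(1)$ and whp $B_1\subseteq W$. Take a set $T_1$ of $s_1$ helpers. By Lemma 4(a) and (c), whp none of them lies in $N[B_1]$, and $w,w'$ are distinct and non-adjacent. Steer one step $\Phi$ with threshold $s_1$ and

$$A_1=T_1\cup\{w,w'\},\qquad Z_1=B_1\cup T_1\cup\{v\}. \tag{12}$$

Then $B_1$ is a union of components of $G[I\triangle J]$, all flipped. So $w,w'\in\Phi(I)\setminus\Phi(I+v)$. By Lemma 5 and (7), the state $(\Phi(I)-w,w)$ is tight. This proves (a).

Since $w'\in\Phi(I)-w$, Lemma 4(c) gives $|S(w)\cap S(w')|=o_p(D)$. Let $p(x)$ be the probability, given $v$, that $u=x$ and $|S(w)|\ge\tau D/2$. Then

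$$\sum_xp(x)^2\le\frac{4}{\tau^2D^2}\,\mathbf E\big[\,|S(w)\cap S(w')|\ \big|\ v\big]=o_p(1/D).$$

By the Cauchy–Schwarz inequality, whp $u$ avoids any set of $O(D)$ vertices determined by $y$. One such set is $N[y]$. For fixed $\gamma>0$, another is the set of vertices having at least $\gamma D$ common neighbours with $y$, which has size at most $D/\gamma$. This proves (b). □

A *branch* from a tight state $(I,v)$ is a triple $(w,u,z)$, with $w$ uniform in $S(v)$, $u$ uniform in $S(w)$ and $z$ uniform in $Q(u)$. We claim that, after passing to a subsequence, there is a tight state for which

$$\mathrm{Prob}[z\notin N[w]]\ \text{ is bounded away from }0. \tag{13}$$

Let $v_0$ be the vertex of a tight state, and let $v_{i+1}$ be uniform in $S(v_i)$ for $i=0,1,2$. By Lemma 6(a), each $v_i$ is the vertex of a tight state. If no subsequence gives (13) at $v_1$, then $|Q(v_3)\setminus N(v_2)|=o_p(D)$. Also $|Q(v_3)\cap S(v_2)|=o_p(D)$ by Lemma 4(a), and $|Q(v_3)\cap N(v_1)|=o_p(D)$ by Lemma 6(b). So whp $|Q(v_2)\setminus N[v_1]|\ge\tau D/3$, and (13) holds at $v_0$.

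Fix a tight state $(I,v)$ satisfying (13), and take two independent branches $(w,u,z)$ and $(w',u',z')$ from it. We steer three steps.

*Step 1: making $u$ and $u'$ light.* Use $s_1$, $T_1$ and $Z_1$ from the proof of Lemma 6, but with $A_1=T_1$. Whp $v\in X_1$, and $(X_1-v,v)$ is tight.

We may couple this step with the step $\Phi$ of (12) so that the reservoirs differ only in whether $J$ contains $w$ and $w'$. Then $\Phi_1(I)=\Phi(I)\setminus\{w,w'\}$, and $X_1$ differs from $\Phi_1(I)$ in at most $1+s_1^2$ vertices. Lemma 4(b), applied to $(\Phi(I)-w,w)$, now gives $b_{X_1}(u)=O_p(1)$. The same holds for $u'$.

*Step 2: inserting $u$ and $u'$.* Let $B_2$ consist of $u$, $u'$ and their neighbours in $X_1$. Take $s_2=|B_2|$ and a set $T_2$ of $s_2$ helpers, and put

$$A_2=T_2\cup\{u,u'\},\qquad Z_2=B_2\cup T_2\cup\{v,w,w'\}.$$

By Lemma 6(b), whp $A_2$ is independent and $u,u'\notin N[v]$. By Lemma 4(c), whp no helper is adjacent to $B_2\cap X_1$. So any component meeting $B_2$ lies inside $B_2$ and is flipped. Hence whp $u,u',v\in X_2$.

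We check that $b_{X_2}(z)\to\infty$ in probability, by considering a trial third step $\Phi'$. Let $B_3$ consist of $w$ and its neighbours in $X_2-v$. Since $w\in Z_1\cap Z_2$, these neighbours lie in $I\cup A_1\cup A_2$, and so $|B_3|=O_p(1)$. Take threshold $|B_3|$ and condition on $\mathcal E(\{w\},B_3+v)$. Then $B_3$ is flipped in $X_2-v$ but not in $X_2$. As $u\in B_3$, Lemma 5 and (7) show that $(\Phi'(X_2)-u,u)$ is tight.

So far $z$ has not been consulted. Thus Lemma 4(b) gives $b_{\Phi'(X_2)}(z)\to\infty$ in probability. In the trial step, $J-w$ is distributed as $J$ conditioned on $\mathcal E(\emptyset,B_3+v)$. So $|J\cap N(z)|=O_p(1)$, by (4) and (R2). Since $\Phi'(X_2)\subseteq X_2\cup J$, we obtain $b_{X_2}(z)\to\infty$ in probability. The same holds for $z'$. We now discard the trial step.

*Step 3: the saving.* By (13) and Jensen's inequality, the probability that both $z\notin N[w]$ and $z'\notin N[w']$ is bounded away from 0. By Lemmas 4(a) and 6(b), whp each of the other four pairs among $w,w',z,z'$ is distinct and non-adjacent. When these four vertices are distinct and independent, take

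$$A_3=\{w,w',z,z'\},\qquad Z_3=A_3\cup\{v,u,u'\}.$$

Otherwise take $A_3=Z_3=\emptyset$. In either case let $s_3=1$.

In the first case, the component of $w$ in $G[(X_2-v)\triangle J_3]$ contains $u$, $z$ and all neighbours of $z$ in $X_2-v$. For every fixed $r$, whp it either leaves $W$ or has at least $r$ vertices. The same is true of the component of $w'$. Whether or not these two components coincide, $\Gamma\ge1-r^{-\kappa}\ge\frac12\kappa\log r$.

So $\Gamma/\kappa$ is not bounded in probability. This contradicts Lemma 5, and completes the proof of Lemma 3. □

## 5 Synthesis

Put

$$\kappa=\min\{\kappa_0,\beta\},\qquad p=\kappa/100,\qquad \eta=\beta p^2/20,\qquad \rho=\eta/2.$$

We take $C$ large in terms of $\tau$, so that $D$ is large too. When $k\ge(1+\eta)D$, Theorem 2(a) supplies the sampler. So assume for now that $|k-D|\le\eta D$.

A proper colouring $x$ of a set $U\subseteq V$ is *good* if, for every $v\in V$,

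(G1) $|N(v)\cap U|\le2pD$;

(G2) $k-d(v)+|N(v)\cap U|-|x(N(v)\cap U)|\ge\eta D$.

Colouring further vertices preserves (G2). The extensions of a good $x$ are the list colourings of $G-U$ in which each vertex loses the colours of its neighbours in $U$. By (G2), Theorem 2 applies to them.

An *observation* of a colouring $X$ is its restriction to a random set $U$, which contains each vertex independently with probability $p$.

**Lemma 7** *There is $\alpha_2=\alpha_2(\tau)>0$ such that the following holds. Suppose that every vertex has at most $4pD$ neighbours outside $V'$. Let $X$ be a uniformly random colouring of $G[V']$ from lists of size at least $k-4pD$. With probability at least $1-e^{-\alpha_2D}$, the random set $U$ satisfies (G1) and $X|_{U\cap V'}$ satisfies (G2).*

**Proof.** Condition (G2) is automatic at $v$ if $d(v)\le(1-\beta/4)D$. Otherwise $|N(v)\cap V'|\ge(1-\beta/2)D$. By Lemma 1, except with probability $e^{-\alpha_1D}$, these vertices use at most $(1-\beta)D$ colours. As in [3, Section 4.2], they then contain at least $\beta D/4$ disjoint monochromatic pairs. The expected number of these pairs inside $U$ is at least $5\eta D$, and $2\eta D$ of them suffice for (G2). Chernoff's inequality and a union bound over $v$ deal with both conditions. □

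The next lemma shows that an observation reveals little. The passage from sums to general functions is the usual spectral independence argument (see [2]).

**Lemma 8** *Let $X$ be a uniformly random extension of a good $x$. Let $O,O'$ be observations of $X$ on independent random sets. If $\mathbf E\,h(O)=0$, then*

$$\mathbf E[h(O)h(O')]\le\tfrac1{10}\,\mathbf E[h(O)^2].$$

**Proof.** Condition further on $X|_U$, for any set $U$ satisfying (G1). Consider the graph of uncoloured vertices, setting aside its isolated vertices, whose colours are independent of everything else. Lemma 2 applies to what remains. So Lemma 3 bounds each conditional variance in Theorem 2(c). Averaging over $\mathcal O_c$ and summing over $c$, we find that under this conditioning

$$\mathrm{Var}\sum_vf_v(X(v))\le\frac2\kappa\sum_v\mathrm{Var}\,f_v(X(v)). \tag{14}$$

For any function $f$ of $X$, take $f_v=\mathbf E[f\mid X(v)]$. Then $\sum_v\mathrm{Var}\,f_v=\mathrm{Cov}(f,\sum_vf_v)$. So (14) and the Cauchy–Schwarz inequality give $\sum_v\mathrm{Var}\,f_v\le(2/\kappa)\mathrm{Var}\,f$, still under the conditioning.

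Now let $U_t$ contain each vertex independently with probability $t\le p$, and put $g(t)=\mathbf E\,\mathrm{Var}[f\mid X|_{U_t}]$. Differentiation gives

$$-(1-t)\,g'(t)=\mathbf E\sum_{v\notin U_t}\mathrm{Var}\Big[\mathbf E\big[f\bigm|X|_{U_t+v}\big]\Bigm|X|_{U_t}\Big].$$

Sets satisfying (G1) contribute at most $(2/\kappa)\mathrm{Var}\,f$. The other sets have total probability at most $1/n$, and so contribute at most $\mathrm{Var}\,f$. Therefore

$$\mathrm{Var}\,\mathbf E[f\mid O]=g(0)-g(p)\le\frac{6p}{\kappa}\,\mathrm{Var}\,f\le\tfrac1{10}\mathrm{Var}\,f.$$

Apply this to $f=\mathbf E[h(O)\mid X]$. Then

$$\mathbf E[h(O)h(O')]=\mathrm{Var}\,f=\mathbf E\big[h(O)\,\mathbf E[f\mid O]\big]\le\big(\tfrac1{10}\,\mathrm{Var}\,f\cdot\mathbf E[h(O)^2]\big)^{1/2},$$

and the lemma follows. □

Let $O_1,O_2,O_3$ be observations, on independent random sets, of one uniformly random $k$-colouring $X$ of $G$. Let $\mathbf P^*$ denote probability conditional on all three being good. By Lemma 7, this conditioning changes probabilities by at most $3e^{-\alpha_2D}$. Define a Markov chain on the good partial colourings by

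$$P(x,y)=\mathbf P^*[O_2=y\mid O_1=x].$$

It is reversible, with stationary distribution $\pi(x)=\mathbf P^*[O_1=x]\ge(p^3/k)^n$. Its eigenvalues are non-negative, since under $\mathbf P^*$ the observations are independent and identically distributed given $X$.

The chain is irreducible. Given good $x$ and $y$, apply Lemma 7 to the vertices coloured by neither, with lists which avoid conflicts with both. This yields a good $z$ such that $x\cup z$ and $y\cup z$ are proper. By (G2), both extend greedily to $G$. Hence $P(x,z)$ and $P(z,y)$ are positive.

We bound the spectral gap by Oppenheim's trickle-down argument [11]. Let $Ph=\theta h$, where $\theta<1$ and $\mathbf E_\pi h^2=1$. Fix a good $x$, and use a subscript $x$ for conditioning on $O_1=x$. Put $\tilde h=h-a$ on good observations and $\tilde h=0$ on the others, choosing the constant $a$ so that $\mathbf E_x\tilde h(O_2)=0$.

Given any good $O_1$ and $O_2$, Lemma 7 shows that $O_3$ is good with probability at least $1/2$. So Lemma 8, applied to $\tilde h$, gives

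$$\mathbf E^*_x\big[(h(O_2)-a)(h(O_3)-a)\big]\le\tfrac15\,\mathbf E^*_x\big[(h(O_2)-a)^2\big].$$

Subtract $(\theta h(x)-a)^2$ from the left side, and a fifth of it from the right. This gives

$$\mathrm{Cov}^*_x(h(O_2),h(O_3))\le\tfrac15\,\mathrm{Var}^*_x\,h(O_2).$$

Averaging over $x$ with respect to $\pi$, we obtain $\theta-\theta^2\le(1-\theta^2)/5$, and so $\theta\le1/4$. Thus, from any good start, $O(n\log k+D)$ steps bring the chain within distance $e^{-\alpha_2D}$ of $\pi$.

To simulate a step from $x$, sample an extension of $x$ by Theorem 2(a), and observe it. Abort if the observation is not good. By Lemma 7, this is within distance $O(e^{-\alpha_2D})$ of $P(x,\cdot)$. After the last step, output a random extension. So, given any good partial colouring, we can sample a colouring of $G$ in polynomial time with error $O((n\log k+D)e^{-\alpha_2D})$.

It remains to find a good start. Order the vertices as $v_1,\dots,v_n$, and let $G_i$ be the subgraph induced by the first $i$ of them. Each $G_i$ is $(D,\tau)$-mixed. By Lemma 7, an observation of a uniformly random colouring of $G_{i-1}$ is good for $G_i$, except with probability $e^{-\alpha_2D}$. We may therefore sample colourings of $G_1,\dots,G_n$ in turn. For large $C$ the total error is at most $e^{-\alpha_2D/2}$. This proves Theorem 1(a), with $\alpha=\alpha_2/4$.

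Finally, let $k\ge(1-\eta)D$ be arbitrary. The ratio of the numbers of $k$-colourings of $G_i$ and $G_{i-1}$ is the expected number of colours available for $v_i$ in a uniformly random colouring of $G_{i-1}$. This expectation is $\Omega(k)$, by Lemma 1 when $k\le(1+\eta)D$ and trivially otherwise. Our sampler therefore introduces a relative bias $O(e^{-\alpha_2D/2})$, which is below $\varepsilon/(8n)$.

By Chebyshev's inequality, averaging $O(n^3/\varepsilon^2)$ samples estimates each ratio within a factor $1\pm\varepsilon/(4n)$, with probability at least $1-1/(4n)$. Multiplying the $n$ estimates proves Theorem 1(b). □
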